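# Exact ranges of alternated inertia for two relaxed algorithms for split feasibility problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ogbuisi, Shehu and Yao proved weak convergence of two self-adaptive relaxed algorithms, one for the split feasibility problem and one for its multiple-sets version, when $\theta\in(0,1]$, $\mu\in(0,1)$ and the alternated inertia satisfies $0\le\alpha_n\le\big(\frac{1-\mu}{1+\mu}\big)^2$. Under their assumptions on the constraint functions, we determine all nonnegative inertial sequences for which each algorithm converges weakly on every consistent problem. The critical value of $\theta(1+\alpha_{2n+1})$ is $2/(1+\mu^2)$ for the first algorithm. For the second it is $2/(\mu(1-\mu))$ if $\mu\le\frac13$, and $2/(\sqrt2-\sqrt{1-\mu^2})^2$ if $\mu>\frac13$. For constant inertia, exceeding these values causes divergence on a problem given by at most six linear inequalities in the plane. We also find the exact ranges when the initial step-size is at most the reciprocal of the standard Lipschitz bound.

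**Key Words and Phrases:** Split feasibility problems, relaxed CQ algorithms, alternated inertia, self-adaptive step-size, counterexample, Hilbert space.

**2020 Mathematics Subject Classification:** 47J25, 65K10, 90C25.

## 1. Introduction

Let $A:H_1\to H_2$ be a bounded linear operator between real Hilbert spaces, and let $C\subseteq H_1$ and $Q\subseteq H_2$ be closed and convex. The split feasibility problem (SFP) of Censor and Elfving [4] asks for a point $x$ with

$$x\in C,\qquad Ax\in Q. \tag{1.1}$$

In the multiple-sets problem (MSFP) [5], $C$ and $Q$ are finite intersections. Byrne's CQ algorithm [3] solves (1.1) by projecting onto $C$ and $Q$. For sublevel sets of convex functions, Yang [18] replaced these sets by half-spaces obtained from subgradients. Both methods choose their step-size from $\|A\|$.

Mu and Peng [9] proposed to apply inertia only at every second iteration; see also [8]. Shehu and Gibali [13] used this device in a relaxed CQ method with a linesearch of tolerance $\mu$, with inertia below $\frac{1-\mu}{1+\mu}$. Further variants appear in [15].

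Ogbuisi, Shehu and Yao [10] combined alternated inertia with Tseng's correction [16], a relaxation parameter $\theta$, and a step-size rule of the type in [17], which needs neither a linesearch nor $\|A\|$. They gave one algorithm for the SFP and one for the MSFP, and proved weak convergence of both under the condition

$$0\le\alpha_n\le\Big(\frac{1-\mu}{1+\mu}\Big)^2. \tag{1.2}$$

These are sufficient conditions, as is the bound $2/(1+\mu)$ on the relaxation of Tseng's step that comes from the analysis of Boţ, Sedlmayer and Vuong [2]. Sharp parameter bounds have recently been obtained for reflected and golden ratio methods [12, 14]. The examples there use skew linear operators, which do not arise in (1.1).

This paper determines how far (1.2) can be weakened. Put $\gamma_{2n}=\theta(1+\alpha_{2n+1})$. For the two algorithms of [10], with arbitrary $\alpha_n\ge0$ and the constraint functions allowed there, we prove the following.

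1. The SFP algorithm converges weakly on all consistent problems if and only if $\limsup\gamma_{2n}\le 2/(1+\mu^2)$.

2. For the MSFP algorithm, both the constant and the form of the criterion change at $\mu=\frac13$. The necessary and sufficient condition is
$$\sum_n\Big(\gamma_{2n}-\frac{2}{\mu(1-\mu)}\Big)_+<\infty\quad\text{if }\mu\le\tfrac13,\qquad\quad \limsup_{n\to\infty}\gamma_{2n}\le\frac{2}{(\sqrt2-\sqrt{1-\mu^2})^2}\quad\text{if }\mu>\tfrac13. \tag{1.3}$$

3. We also give exact criteria for the problems with $\tau_1L\le1$, where $\tau_1$ is the initial step-size and $L$ is the Lipschitz bound used in [10]. Dropping this restriction divides the critical value of the SFP algorithm by $1+\mu^2$. It leaves that of the MSFP algorithm unchanged exactly when $\mu\le\frac13$.

4. Whenever a criterion fails, there is a problem in the corresponding class with $\|x_{2n}\|\to\infty$. In these examples the step-size is never reduced, and every subgradient used is unique.

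## 2. Preliminaries

We write $a_+=\max\{a,0\}$, componentwise for vectors, and $\rightharpoonup$ for weak convergence. The projection onto a nonempty closed convex set $D$ satisfies, for $z\in D$,

$$\langle x-P_Dx,\,P_Dx-z\rangle\ge0,\qquad \langle x-P_Dx,\,x-z\rangle\ge\operatorname{dist}(x,D)^2. \tag{2.1}$$

We call a real-valued convex function *admissible* if it is weakly lower semicontinuous and its subdifferential is nonempty and bounded on bounded sets. This is the assumption made in [10]. Every convex function that is bounded on bounded sets is admissible (see [1]).

**Lemma 2.1.** ([3]) *If $D\subseteq H_2$ is nonempty, closed and convex and $F=A^*(I-P_D)A$, then $F$ is monotone and*
$$\|Fx-Fy\|^2\le\|A\|^2\langle Fx-Fy,x-y\rangle\qquad(x,y\in H_1).$$

**Lemma 2.2.** (Opial [11]) *Let $D\neq\emptyset$. If $\lim\|x_n-z\|$ exists for each $z\in D$ and all weak sequential cluster points of $\{x_n\}$ lie in $D$, then $\{x_n\}$ converges weakly to a point of $D$.*

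We also use the elementary fact that a nonnegative sequence converges if $a_{n+1}\le(1+\varepsilon_n)a_n$ with $\varepsilon_n\ge0$ summable.

## 3. Main results

Let $C=\{c\le0\}$ and $Q=\{q\le0\}$ with $c,q$ admissible, and assume that the solution set $\Omega$ is nonempty. Given $w_n$, choose $\xi_n\in\partial c(w_n)$ and $\zeta_n\in\partial q(Aw_n)$, and put

$$C_n=\{x: c(w_n)+\langle\xi_n,x-w_n\rangle\le0\},\qquad Q_n=\{y: q(Aw_n)+\langle\zeta_n,y-Aw_n\rangle\le0\}. \tag{3.1}$$

These sets contain $C$ and $Q$. Let $F_n=A^*(I-P_{Q_n})A$ and $L=\|A\|^2$. The following is Algorithm 3.1 of [10] with the upper bound in (1.2) removed.

**Algorithm 3.1.** Fix $\tau_1>0$, $\theta\in(0,1]$, $\mu\in(0,1)$ and a sequence $\alpha_n\ge0$. Take $x_0,x_1\in H_1$ and repeat for $n\ge1$.

**Step 1.** Put $w_n=x_n$ for even $n$, and $w_n=x_n+\alpha_n(x_n-x_{n-1})$ for odd $n$.

**Step 2.** Put $y_n=P_{C_n}(w_n-\tau_nF_nw_n)$. Stop if $y_n=w_n$.

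**Step 3.** Put
$$d_n=w_n-y_n-\tau_n(F_nw_n-F_ny_n),\qquad x_{n+1}=w_n-\theta d_n,$$
$$\tau_{n+1}=\min\Big\{\tau_n,\ \frac{\mu\|w_n-y_n\|}{\|F_nw_n-F_ny_n\|}\Big\},$$
where a quotient with zero denominator is $+\infty$.

If the algorithm stops, then $w_n\in\Omega$ [10, Lemma 3.3]. We say that it *converges on a problem* if every infinite run, from any starting points and with any choice of subgradients, has $x_n\rightharpoonup\bar x$ for some $\bar x\in\Omega$. The parameters $\tau_1,\theta,\mu,\{\alpha_n\}$ are fixed before the problem is chosen.

**Remark 3.2.** Alternated inertia amounts to alternated relaxation, an observation used by Iutzeler and Hendrickx [8]. Here it reads

$$w_{n+1}=w_n-\gamma_nd_n,\qquad \gamma_n=\begin{cases}\theta,& n\text{ odd},\\ \theta(1+\alpha_{n+1}),& n\text{ even},\end{cases} \tag{3.2}$$

and $x_{n+1}$ lies on the segment $[w_n,w_{n+1}]$. Put

$$K=\max\{1,\tau_1L\},\qquad g_n=w_n-y_n,\qquad s_n=\frac{\|g_n-d_n\|}{\|g_n\|},\qquad \mu_n=\frac{\mu\tau_n}{\tau_{n+1}}.$$

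Since $F_n$ is $L$-Lipschitz, the nonincreasing sequence $\{\tau_n\}$ is bounded below by $\mu\tau_1/K$. Hence

$$s_n\le\mu_n,\qquad \mu_n\ge\mu,\qquad \sum_n(\mu_n-\mu)<\infty. \tag{3.3}$$

Part (i) of the next lemma uses the known interpretation of Tseng's step as a relaxed projection onto a separating half-space; see [6].

**Lemma 3.3.** (i) *If $\mu_n<1$, then*

$$\|d_n\|^2\le\kappa_n\langle d_n,w_n-x^*\rangle\qquad\text{for all }x^*\in\Omega \tag{3.4}$$

*holds with $\kappa_n=2-\dfrac{1-\mu_n^2}{1-\mu_n^2/K}$.*

(ii) *Let $\kappa_n>0$ be any numbers satisfying (3.4) for all large $n$. If $\{\gamma_n\}$ is bounded, $\limsup\kappa_n<2$ and $\sum(\gamma_n\kappa_n-2)_+<\infty$, then $\{x_n\}$ converges weakly to a point of $\Omega$.*

*Proof.* (i) By (2.1), the monotonicity of $F_n$ and $F_nx^*=0$,

$$\langle d_n,y_n-x^*\rangle=\langle w_n-\tau_nF_nw_n-y_n,\,y_n-x^*\rangle+\tau_n\langle F_ny_n,\,y_n-x^*\rangle\ge0.$$

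Thus $\langle d_n,w_n-x^*\rangle\ge\langle d_n,g_n\rangle$. Let $b=\langle g_n-d_n,g_n\rangle/\|g_n\|^2$. Lemma 2.1 and the Cauchy–Schwarz inequality give $s_n^2/K\le b\le s_n<1$. Therefore $\langle d_n,g_n\rangle>0$ and

$$\frac{\|d_n\|^2}{\langle d_n,g_n\rangle}=\frac{1-2b+s_n^2}{1-b}=2-\frac{1-s_n^2}{1-b}\le2-\frac{1-s_n^2}{1-s_n^2/K}\le\kappa_n.$$

The last step uses $K\ge1$ and $s_n\le\mu_n$.

(ii) Fix $x^*\in\Omega$ and let $J_n=\langle d_n,w_n-x^*\rangle$. For large $n$, (3.4) gives $\|d_n\|\le\kappa_n\|w_n-x^*\|$, so $0\le J_n\le\kappa_n\|w_n-x^*\|^2$. By (3.2) and (3.4),

$$\|w_{n+1}-x^*\|^2\le\|w_n-x^*\|^2+\gamma_n(\gamma_n\kappa_n-2)J_n\le(1+\varepsilon_n)\|w_n-x^*\|^2, \tag{3.5}$$

where $\varepsilon_n=\gamma_n\kappa_n(\gamma_n\kappa_n-2)_+$ is summable. Hence $\lim\|w_n-x^*\|$ exists.

Now let $n\to\infty$ through odd integers. Since $\gamma_n=\theta\le1$ and $\limsup\kappa_n<2$, the first inequality in (3.5) forces $J_n\to0$. Thus $d_n\to0$ and $\|g_n\|\le\|d_n\|/(1-s_n)\to0$. Step 2 gives $\tau_n\langle F_nw_n,y_n-x^*\rangle\le\langle g_n,y_n-x^*\rangle$, and so

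$$\langle F_nw_n,w_n-x^*\rangle\le\|g_n\|\big(L\|w_n-x^*\|+\tau_n^{-1}\|y_n-x^*\|\big)\to0. \tag{3.6}$$

By (2.1), $\operatorname{dist}(Aw_n,Q_n)\to0$. Also $\operatorname{dist}(w_n,C_n)\le\|g_n\|\to0$. From (3.1),

$$c(w_n)\le\|\xi_n\|\operatorname{dist}(w_n,C_n),\qquad q(Aw_n)\le\|\zeta_n\|\operatorname{dist}(Aw_n,Q_n).$$

Admissibility now shows that all weak cluster points of $\{w_{2n+1}\}$ lie in $\Omega$. By Lemma 2.2, $w_{2n+1}\rightharpoonup\bar x\in\Omega$. Since $w_{2n+2}-w_{2n+1}=-\theta d_{2n+1}\to0$, we get $w_n\rightharpoonup\bar x$. Finally, $x_{n+1}\in[w_n,w_{n+1}]$ gives $x_n\rightharpoonup\bar x$. □

**Theorem 3.4.** (a) *Algorithm 3.1 converges on every consistent SFP with admissible constraint functions if and only if*
$$\limsup_{n\to\infty}\gamma_{2n}\le\frac{2}{1+\mu^2}.$$

(b) *It converges on every such problem with $\tau_1\|A\|^2\le1$ if and only if $\sum(\gamma_{2n}-2)_+<\infty$.*

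*Proof.* Take $\kappa_n$ from Lemma 3.3(i). In (a),
$$\lim_{n\to\infty}\kappa_n=2-\frac{1-\mu^2}{1-\mu^2/K}<1+\mu^2,$$
so $\gamma_n\kappa_n<2$ for large $n$. In (b), $K=1$ and $\kappa_n=1$. In both cases Lemma 3.3(ii) proves sufficiency.

Necessity in (a) follows from Example 4.4 when the upper limit is finite, and from Example 4.5 when it is infinite. Necessity in (b) follows from Example 4.5. □

We turn to the MSFP, whose solution set is

$$\Omega=\{x: c_i(x)\le0\ (1\le i\le t),\quad q_j(Ax)\le0\ (1\le j\le r)\},$$

with $c_i,q_j$ admissible. Define $C_{i,n}$ and $Q_{j,n}$ as in (3.1). For positive weights $l_i,\lambda_j$, which we count as part of the problem, put

$$F_n=\sum_{i=1}^tl_i(I-P_{C_{i,n}})+\sum_{j=1}^r\lambda_jA^*(I-P_{Q_{j,n}})A,\qquad L=\sum_{i=1}^tl_i+\|A\|^2\sum_{j=1}^r\lambda_j. \tag{3.7}$$

**Algorithm 3.5.** ([10], with arbitrary $\alpha_n\ge0$.) Run Algorithm 3.1 with $F_n$ from (3.7) and with $y_n=w_n-\tau_nF_nw_n$ in Step 2.

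**Remark 3.6.** Now $g_n=\tau_nF_nw_n$ and $d_n=\tau_nF_ny_n$. A stopping point is again a solution [10, Lemma 3.7], and Remark 3.2 holds with the new $L$. Lemma 3.3(ii) also holds, with the same proof, because by (2.1) the left side of (3.6) is at least

$$\sum_il_i\operatorname{dist}(w_n,C_{i,n})^2+\sum_j\lambda_j\operatorname{dist}(Aw_n,Q_{j,n})^2.$$

This algorithm admits a smaller constant in (3.4). For $0\le s<1$ and $1-s\le m\le1$, let

$$\psi(s,m)=\frac{(1-m)(2m-1+s^2)}{m}=3-s^2-2m-\frac{1-s^2}{m}.$$

This function is strictly concave in $m$. Its maximum over $m$ is attained only at $m(s)=\max\{1-s,\sqrt{(1-s^2)/2}\}$, and equals

$$\kappa(s)=\begin{cases}s(1-s),& s\le\frac13,\\[2pt] \big(\sqrt2-\sqrt{1-s^2}\big)^2,& s>\frac13.\end{cases}$$

The function $\kappa$ is strictly increasing, locally Lipschitz and less than $2$ on $[0,1)$. Moreover, $m(s)>1-s$ exactly when $s>\frac13$.

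**Lemma 3.7.** *In Algorithm 3.5, suppose that $\mu_n<1$, and let $m_n=\langle d_n,g_n\rangle/\|g_n\|^2$.*

(i) *We have $1-s_n\le m_n<1$, and (3.4) holds with $\kappa_n=\Psi(s_n,m_n)$, where*
$$\Psi(s,m)=\frac{\psi(s,m)}{1+\big(s^2-(1-m)^2\big)/K}.$$

(ii) *If $\tau_1L\le1$, then (3.4) also holds with $\kappa_n=\nu_n(1-\nu_n)$, where $\nu_n=\min\{\mu_n,\frac12\}$.*

*Proof.* We omit the index $n$ where possible. Each relaxed set is a half-space or the whole space. Hence

$$\tau Fx=B^*\big(B(x-x^*)-b\big)_+,$$

where $B:H_1\to\mathbb R^{t+r}$ has rows $\sqrt{\tau l_i}\,\xi_i/\|\xi_i\|$ and $\sqrt{\tau\lambda_j}\,A^*\zeta_j/\|\zeta_j\|$. A zero subgradient contributes a zero row and a zero entry of $b$. We have $\|B\|^2\le\tau L\le K$, and $b\ge0$ because $x^*\in\Omega$.

Rescale $w-x^*$, $y-x^*$ and $b$ so that $\|g\|=1$, and put

$$u=\big(B(w-x^*)-b\big)_+,\qquad v=\big(B(y-x^*)-b\big)_+.$$

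Then $g=B^*u$, $d=B^*v$, $m\ge1-s>0$ and $\|d\|^2=2m-1+s^2$. The vector $Bg$ is the difference of the two vectors whose positive parts are $u$ and $v$. Therefore

$$1=\langle u,Bg\rangle\ge\langle u,u-v\rangle,\qquad m=\langle v,Bg\rangle\le\langle v,u-v\rangle.$$

It follows that $u\ne v$ and $\|u-v\|^2\le1-m$, so $m<1$. Since $b\ge0$,

$$J:=\langle d,w-x^*\rangle=m+\langle v,B(y-x^*)\rangle\ge m+\|v\|^2.$$

For every $\vartheta\ge0$ we also have

$$K^{-1}\|d-\vartheta(g-d)\|^2\le\|v-\vartheta(u-v)\|^2\le\|v\|^2-2\vartheta m+\vartheta^2(1-m).$$

Together these give

$$J\ge m+2\vartheta m-\vartheta^2(1-m)+K^{-1}\|d-\vartheta(g-d)\|^2. \tag{3.8}$$

(i) Take $\vartheta=m/(1-m)$. Then $d-\vartheta(g-d)=(d-mg)/(1-m)$ and $\|d-mg\|^2=s^2-(1-m)^2$. Hence

$$J\ge\frac{m}{1-m}+\frac{s^2-(1-m)^2}{K(1-m)^2}\ge\frac{m}{1-m}\Big(1+\frac{s^2-(1-m)^2}{K}\Big)=\frac{\|d\|^2}{\Psi(s,m)}.$$

(ii) Here $K=1$, and expanding (3.8) gives

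$$J\ge2(1+\vartheta)\|d\|^2-(\vartheta^2-1)\langle g-d,d\rangle.$$

Take $\vartheta=(1-\nu_n)/\nu_n\ge1$. If $\mu_n\ge\frac12$, then $\vartheta=1$. Otherwise $\|d\|\ge1-\mu_n$ gives $\langle g-d,d\rangle\le\mu_n\|d\|\le\|d\|^2/\vartheta$. In both cases
$$J\ge(2+\vartheta+\vartheta^{-1})\|d\|^2=\frac{\|d\|^2}{\nu_n(1-\nu_n)}.\qquad\square$$

**Theorem 3.8.** (a) *Algorithm 3.5 converges on every consistent MSFP with admissible constraint functions if and only if (1.3) holds.*

(b) *Let $\nu=\min\{\mu,\frac12\}$. The algorithm converges on every such problem with $\tau_1L\le1$ if and only if*
$$\sum_n\Big(\gamma_{2n}-\frac{2}{\nu(1-\nu)}\Big)_+<\infty.$$

*Proof.* For sufficiency we verify the hypotheses of Lemma 3.3(ii). Each of the stated conditions makes $\{\gamma_n\}$ bounded.

In (a), take $\kappa_n$ from Lemma 3.7(i). If $\mu\le\frac13$, then
$$\kappa_n\le\kappa(\mu_n)\le\mu(1-\mu)+O(\mu_n-\mu).$$
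Thus $\limsup\kappa_n<2$, and (1.3) and (3.3) give $\sum(\gamma_n\kappa_n-2)_+<\infty$.

Let $\mu>\frac13$. On the compact set $\{0\le s\le\mu,\ 1-s\le m\le1\}$ we have $\Psi\le\psi\le\kappa(\mu)$. The second inequality is strict except at $(\mu,m(\mu))$. At that point the first is strict, because $m(\mu)>1-\mu$. All cluster points of $(s_n,m_n)$ lie in this set and $\Psi$ is continuous, so $\limsup\kappa_n<\kappa(\mu)<2$. Hence $\gamma_n\kappa_n<2$ for large $n$.

In (b), Lemma 3.7(ii) gives $\kappa_n\le\nu(1-\nu)+(\mu_n-\mu)$, and (3.3) applies again.

Example 4.5 proves necessity in (b), and in (a) when $\mu\le\frac13$ or $\limsup\gamma_{2n}=\infty$. Example 4.4 covers the remaining case. □

## 4. Examples

We prescribe a divergent trajectory and then fit a maximum of affine functions to it. This general strategy is standard; see [7] for its use with periodic trajectories.

Throughout, $H_1=H_2=H$, $A=aI$ with $a>0$, $0\in\Omega$ and $x_0=x_1=w_1$. We treat both algorithms at once by means of two numbers $\omega$ and $\beta$.

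- For Algorithm 3.1, put $\omega=\beta=1$.
- For Algorithm 3.5, take $t=r=1$, $\lambda_1=1$ and $l_1=\omega/\tau_1$ with $\omega\in(0,\mu]$. Put $\beta=\omega(1-\omega)$, and write $c,q$ for $c_1,q_1$.

Suppose that $\tau_n=\tau_1$, $Aw_n\in Q$ and $u=w_n-P_{C_n}w_n\ne0$. Then, for either algorithm,

$$y_n=w_n-\omega u,\qquad d_n=\beta u+z,\qquad z=\tau_1A^*(I-P_{Q_n})Ay_n. \tag{4.1}$$

The step-size stays equal to $\tau_1$ if

$$\|(\omega-\beta)u-z\|\le\mu\omega\|u\|. \tag{4.2}$$

This always holds when $z=0$.

In the planar examples we take $\omega=1-m(\mu)$ for Algorithm 3.5. For both algorithms we then put

$$\eta=\sqrt{\mu^2\omega^2-(\omega-\beta)^2},\qquad \Lambda=\frac{2\beta}{\beta^2+\eta^2}.$$

Substitution gives $\Lambda=2/(1+\mu^2)$ for Algorithm 3.1, and $\Lambda=2/\psi(\mu,1-\omega)=2/\kappa(\mu)$ for Algorithm 3.5. We write $x^{(2)}$ for the second coordinate of $x\in\mathbb R^2$, and $e_2=(0,1)$.

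The next lemma describes one expanding step. When $\eta>0$, the iterate lies just inside $Q$ and $y_n$ leaves $Q$ at a very small angle. The step-size rule then fails to detect that $\|A\|$ is large, while the correction $z$ pushes the iterate sideways.

**Lemma 4.1.** *Let $\gamma>\Lambda$. There are $T\ge0$ with $T\omega\ne\beta$, a unit vector $p\in\mathbb R^2$ and $u\in\mathbb R^2$ such that, with*
$$z=T(p-\omega u)^{(2)}e_2,\qquad p'=p-\gamma(\beta u+z),\qquad \rho=\|p'\|,$$
*the following hold.*

(i) *$\langle u,p\rangle=\|u\|^2>0$.*

(ii) *$\rho>1$, the vectors $p,p'$ are linearly independent, and the orthogonal reflection $S$ with $Sp=p'/\rho$ satisfies $\langle u,Sp\rangle<\langle u,p\rangle$.*

(iii) *If $T>0$, then $(p-\omega u)^{(2)}<0<p^{(2)}<(Sp)^{(2)}$, and (4.2) holds strictly.*

*Proof.* If $\eta=0$, then $\gamma\beta>2$. Take $T=0$, $p=(1,0)$ and $u=(\frac12,-\frac12)$. Then $p'=(1-\frac{\gamma\beta}2,\frac{\gamma\beta}2)$, so $\rho>1$ and $\langle u,p'\rangle<0$.

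If $\eta>0$, choose $\eta'\in(0,\eta)$ with $\gamma(\beta^2+\eta'^2)>2\beta$. For small $\varepsilon>0$, put

$$p=(\cos\varepsilon^2,\sin\varepsilon^2),\qquad u=\cos(\varepsilon-\varepsilon^2)\,(\cos\varepsilon,\sin\varepsilon).$$

Then (i) holds and $(p-\omega u)^{(2)}=-\omega\varepsilon+O(\varepsilon^2)<0$. Choose $T$ so that $z=-\eta'e_2$. As $\varepsilon\to0$, we have $T\to\infty$, $p,u\to(1,0)$ and $p'\to(1-\gamma\beta,\gamma\eta')$. The last limit has norm greater than $1$ and positive second coordinate. Also $(\omega-\beta)^2+\eta'^2<\mu^2\omega^2$. Thus all the assertions hold for small $\varepsilon$. □

If $T=0$, we take $q\equiv0$ and $a=1$. If $T>0$, we take

$$a=\sqrt{T/\tau_1},\qquad q(x)=\max\{-x^{(2)},\,-(Sx)^{(2)}\}. \tag{4.3}$$

In both cases $q\circ S=q$, and $Q$ is a cone with $p$ in its interior. If $T>0$ and the direction of $w_n$ is close to $p$, then $Q_n=\{x^{(2)}\ge0\}$, so that $z=T\min\{y_n^{(2)},0\}e_2$ in (4.1). We denote by $v$ the unit vector orthogonal to $p$ with $\langle v,Sp\rangle<0$.

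**Example 4.2.** *Let $\alpha_n\equiv\alpha$ and $\gamma=\theta(1+\alpha)>\Lambda$. There is a consistent problem in $\mathbb R^2$, with $c$ a maximum of four linear forms and $q$ a maximum of at most two, and a run on it in which $\|x_{2n}\|$ grows geometrically.*

*Proof.* Take the data of Lemma 4.1. For small $\delta>0$, put

$$b=1-\theta\beta,\qquad u^-=\delta\sqrt{1-b^2\delta^2}\;v+b\delta^2p,\qquad p^-=p+\theta\beta u^-.$$

Then $\langle u^-,p^-\rangle=\|u^-\|^2=\delta^2$. Let $\tilde\rho=\|p'\|/\|p^-\|$, and let $\tilde S$ be the reflection with $\tilde\rho\tilde Sp^-=p'$. As $\delta\to0$, we have $\tilde\rho\to\rho$ and $\tilde S\to S$. Use $\tilde S$ in place of $S$ in (4.3), and define

$$\ell(x)=\frac{\langle u,x\rangle}{\|u\|^2},\qquad \ell^-(x)=(1+\theta\beta)\frac{\langle u^-,x\rangle}{\delta^2},\qquad c=\max\{\ell,\ \ell^-,\ \ell\circ\tilde S,\ \ell^-\circ\tilde S\}.$$

At $p$, the first two forms equal $1$ and $1-\theta^2\beta^2$. At $p^-$, they equal $1+o(1)$ and $1+\theta\beta$. At both points the third form tends to $\ell(Sp)<1$ and the fourth tends to $-\infty$. So for small $\delta$, $c=\ell$ near $p$ and $c=\ell^-$ near $p^-$. The corresponding vectors $w_n-P_{C_n}w_n$ are $u$ and $u^-$.

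Start at $w_1=p^-$. For small $\delta$, both $w_1$ and $y_1$ lie in $Q$, so $z=0$ and $w_2=p$. By (4.1) and Lemma 4.1, $w_3=p'=\tilde\rho\tilde Sw_1$. Both steps satisfy (4.2). Since $c$ and $q$ are positively homogeneous and invariant under $\tilde S$, induction gives $x_{2n}=(\tilde\rho\tilde S)^{n-1}p$, with $\tilde\rho>1$. □

For a general sequence $\{\alpha_n\}$, the large values may be arbitrarily far apart. We therefore make the algorithm wait almost in place between selected indices.

Let $0=n_0<n_1<\cdots$ be even integers, and put $I_k=\{n_{k-1}+1,\dots,n_k\}$. Let $p_0=0$. For $k\ge1$, let $p_k\in H$ and unit vectors $v_k$ satisfy

$$\langle v_k,p_k-p_j\rangle\ge2\quad(j\ge0,\ j\ne k),\qquad \langle v_k,p_k\rangle\to\infty. \tag{4.4}$$

For $n\in I_k$, define

$$\sigma_n=\beta\sum_{i=n}^{n_k-1}\gamma_i,\qquad w_n=p_k+\delta_k\sigma_nv_k, \tag{4.5}$$

where $\delta_k>0$ is so small that $\delta_k(1+\sigma_n)\le1$ on $I_k$. In particular, $w_{n_k}=p_k$ and $\|w_n\|\to\infty$.

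**Lemma 4.3.** *Let $u_k\in H$ with $\|u_k\|\ge\delta_k$, let $h_k>0$, and put*
$$\varphi_k(x)=h_k\Big(1+\frac{\langle u_k,x-p_k\rangle}{\|u_k\|^2}\Big).$$
*Suppose that*

(i) *$\varphi_k(0)\le0$ for all $k$, and $\sup_k\varphi_k$ is bounded above on bounded sets;*

(ii) *$\sup_{k\ne j}\varphi_k(w_n)<h_j$ whenever $n\in I_j$.*

*Then there is an admissible $c$ with $c(0)=0$ that is affine near every $w_n$ and satisfies*
$$w_n-P_{C_n}w_n=\begin{cases}\delta_kv_k,& n\in I_k\setminus\{n_k\},\\ u_k,& n=n_k.\end{cases}$$

*Proof.* Put $\ell_{n_k}=\varphi_k$ and

$$\ell_n(x)=h_k\exp(\sigma_n)\Big(1+\frac{\langle v_k,x-w_n\rangle}{\delta_k}\Big)\qquad(n\in I_k\setminus\{n_k\}). \tag{4.6}$$

Let $c=\sup_n(\ell_n)_+$. A function (4.6) is nonpositive wherever $\langle v_k,p_k-x\rangle\ge1$. By (4.4), this region contains $0$ and all $w_i$ with $i\notin I_k$. It also contains any given bounded set once $k$ is large. With (i), this shows that $c(0)=0$ and that $c$ is bounded on bounded sets, hence admissible.

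Fix $i\in I_k$, so that $\ell_i(w_i)=h_k\exp(\sigma_i)\ge h_k$. For $n\in I_k\setminus\{i,n_k\}$,

$$\ell_n(w_i)=h_k\exp(\sigma_n)(1+\sigma_i-\sigma_n)<h_k\exp(\sigma_i).$$

If $i\ne n_k$, then also $\ell_{n_k}(w_i)\le h_k(1+\sigma_i)<h_k\exp(\sigma_i)$, since $\delta_k\le\|u_k\|$. Together with (ii), these inequalities show that the continuous function $\sup_{n\ne i}(\ell_n)_+$ is smaller than $\ell_i$ at $w_i$. Hence $c=\ell_i$ near $w_i$ and $C_i=\{\ell_i\le0\}$, which gives the stated projections. □

Suppose in addition that $A$ maps the closed unit ball about each $p_k$ into $Q$. For $n\in I_k\setminus\{n_k\}$, both $w_n$ and $y_n$ lie in that ball, so $z=0$. By (3.2) and (4.1), the algorithm then follows (4.5) without changing its step-size. Only the steps $n=n_k$ remain to be checked in the next two examples.

**Example 4.4.** *If $\Lambda<\gamma:=\limsup\gamma_{2n}<\infty$, there is a consistent problem in $\mathbb R^2$ with admissible constraint functions and a run with $\|x_{2n}\|\to\infty$.*

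*Proof.* Take the data of Lemma 4.1. Multiply $u$ by a number slightly smaller than $1$, keep $T$ and $p$, and recompute $z,p',\rho,S,v$ and $q$. Properties (ii) and (iii) persist, and now

$$\chi:=\langle u,p\rangle/\|u\|^2>1.$$

Let $R$ be large. Below, $o(1)$ refers to $R\to\infty$ and is uniform in all indices. Choose even $n_k$ with $|\gamma_{n_k}-\gamma|\le1/R$, and for $k\ge1$ put

$$R_k=R\rho^k,\qquad p_k=S^k\big(R_kp+\sqrt{R_k}\,v\big),\qquad \tilde v_k=S^k\Big(v-\frac{p}{2\sqrt{R_k}}\Big),\qquad v_k=\frac{\tilde v_k}{\|\tilde v_k\|}.$$

We have $\|\tilde v_k\|\le2$ and $\langle\tilde v_k,p_k\rangle=\sqrt{R_k}/2$. Let $j\ge1$. If $j-k$ is odd, then $\langle\tilde v_k,p_j\rangle=R_j(\langle v,Sp\rangle+o(1))<0$. If $j-k$ is even and nonzero, then

$$\langle\tilde v_k,p_k-p_j\rangle=\frac{(\sqrt{R_k}-\sqrt{R_j})^2}{2\sqrt{R_k}}\ge\tfrac12(1-\rho^{-1})^2\sqrt{R_k}.$$

So (4.4) holds for large $R$. Define $w_n$ by (4.5). Then

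$$S^kw_n/R_k=p+o(1)\qquad(n\in I_k). \tag{4.7}$$

Since $p$ is interior to the cone $Q$, the unit ball about each $p_k$ lies in $Q=A^{-1}Q$ for large $R$.

As $T\omega\ne\beta$, the equation $\beta U+T(w-\omega U)^{(2)}e_2=D$ has a unique solution $U(w,D)$, which is linear in $(w,D)$. Put

$$u_k=S^k\,U\Big(S^kp_k,\ \frac{S^k(p_k-w_{n_k+1})}{\gamma_{n_k}}\Big),\qquad h_k=R_k^{\chi}.$$

Since $U(p,(p-\rho Sp)/\gamma)=u$, (4.7) gives

$$S^ku_k/R_k=u+o(1). \tag{4.8}$$

We now check the hypotheses of Lemma 4.3. For large $R$, $\|u_k\|\ge1\ge\delta_k$. The function $\varphi_k$ is nonpositive on the ball about $0$ of radius

$$\frac{\langle u_k,p_k\rangle-\|u_k\|^2}{\|u_k\|}=R_k\big((\chi-1)\|u\|+o(1)\big).$$

These radii are positive and tend to infinity, which proves (i).

For $n\in I_j$ and $i=j-k\ne0$, (4.7), (4.8) and $\langle u,Sp\rangle<\langle u,p\rangle$ give

$$\varphi_k(w_n)/h_k\le1+\chi(\rho^i-1)+o(1)(1+\rho^i).$$

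On the other hand,

$$\inf_{i\in\mathbb Z\setminus\{0\}}\frac{\rho^{i\chi}-1-\chi(\rho^i-1)}{1+\rho^i}>0.$$

Indeed, each term is positive by strict convexity of $x\mapsto x^\chi$, and the limits as $i\to-\infty$ and $i\to+\infty$ are $\chi-1$ and $+\infty$. Thus $\varphi_k(w_n)<h_k\rho^{i\chi}=h_j$ for large $R$. For fixed $n$, only finitely many $\varphi_k(w_n)$ are positive, so (ii) follows. Let $c$ be given by Lemma 4.3.

Finally, consider the step $n=n_k$. Apply $S^k$ and divide by $R_k$. By (4.7) and (4.8), the iterate and its projection vector become $p+o(1)$ and $u+o(1)$. If $T>0$, Lemma 4.1(iii) shows that (4.2) holds and that the transformed $y_n$ has negative second coordinate. If $T=0$, then $z=0$. In both cases (4.1) and the definition of $U$ give $\gamma_{n_k}d_{n_k}=p_k-w_{n_k+1}$. The algorithm therefore follows (4.5) for all $n$, and $\|x_{2n}\|=\|w_{2n}\|\to\infty$. □

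For the last example we take $\omega=\nu=\min\{\mu,\frac12\}$ in Algorithm 3.5, so that $\beta=\nu(1-\nu)$. For Algorithm 3.1 we keep $\omega=\beta=1$.

**Example 4.5.** *If $\sum(\beta\gamma_{2n}-2)_+=\infty$, there is a consistent problem in $\ell^2$ with admissible constraint functions and $\tau_1L\le1$, and a run with $\|x_{2n}\|\to\infty$.*

*Proof.* Take $q\equiv0$ and $\tau_1a^2=\frac12$. Then $\tau_1L\le1$, and $z=0$ at every step. Let $n_1<n_2<\cdots$ be the even indices with $\varepsilon_k:=\beta\gamma_{n_k}-2>0$. With $\{e_k\}$ the standard basis, put

$$R_1=2,\qquad R_{k+1}^2=\big(1+\tfrac12\varepsilon_k\big)R_k^2,\qquad p_k=R_ke_k,\qquad v_k=e_k.$$

Since $\sum\varepsilon_k=\infty$, we have $R_k\to\infty$, and (4.4) holds. Choose the numbers $\delta_k$ in (4.5) so small that also

$$\delta_k\le\frac{R_k}{2+\varepsilon_k},\qquad \|w_{n_k+1}\|^2\le(1+\varepsilon_k)R_k^2\qquad(k\ge1).$$

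Put $u_k=(p_k-w_{n_k+1})/(2+\varepsilon_k)$ and $h_k=\|u_k\|$. Since $w_{n_k+1}$ is a positive multiple of $e_{k+1}$,

$$\delta_k^2\le\|u_k\|^2\le\frac{R_k^2}{2+\varepsilon_k}=\langle u_k,p_k\rangle.$$

Hence $\varphi_k(x)\le\langle u_k,x\rangle/\|u_k\|\le\|x\|$. Moreover, $\langle u_k,w_n\rangle\le0$ for $n\notin I_k$. Both hypotheses of Lemma 4.3 follow. For the resulting $c$, (4.1) gives

$$\gamma_{n_k}d_{n_k}=(2+\varepsilon_k)u_k=p_k-w_{n_k+1}.$$

So the algorithm follows (4.5), and $\|x_{2n}\|\to\infty$. □

Table 1 compares (1.2) with the largest constant inertia allowed by Theorems 3.4(a) and 3.8(a). Its first row uses the parameters of the experiments in [10].

**Table 1.** Upper limits for constant inertia $\alpha$, rounded to three decimals.

| $\theta$ | $\mu$ | Condition (1.2) | Exact, Algorithm 3.1 | Exact, Algorithm 3.5 |
|---|---|---|---|---|
| 0.6 | 0.2 | 0.444 | 2.205 | 19.833 |
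| 1 | 0.5 | 0.111 | 0.600 | 5.655 |
| 1 | 0.9 | 0.003 | 0.105 | 1.090 |

**Remark 4.6.** Theorems 3.4 and 3.8 remain true if each step-size is found by geometric backtracking from the fixed trial value $\tau_1$ until $s_n\le\mu$. The step-sizes are then bounded below by a positive number and above by the trial value, so the sufficiency proofs apply with $\mu_n=\mu$. In all the examples the first trial is accepted.

**Remark 4.7.** The examples rely on the half-space relaxation (3.1). We do not claim that the same thresholds are sharp when the projections onto $C$ and $Q$ are exact, or that inertia near a threshold gives the fastest convergence.
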